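\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathpazo}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\scal}[2]{\langle {#1},{#2} \rangle}
\newcommand{\To}{\rightrightarrows}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Dflat}{\mathcal{D}_T^{\flat,h}}
\newcommand{\Dsharp}{\mathcal{D}_T^{\sharp,h}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}

\begin{document}

\title{The Supercoercivity of Generalized Bregman Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
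\maketitle

\begin{abstract}\noindent
Burachik, Dao, and Lindstrom found conditions under which the generalized Bregman distance on a reflexive Banach space is coercive or supercoercive in each of its variables. We derive their left and right theorems from one separation of convex sets and the triangle inequality. No theorem of monotone operator theory is used. The argument also gives more: their conditions for coercivity already imply supercoercivity, and their compactness assumption can be weakened to boundedness on the left and dropped on the right. We include a short proof of their formula for the largest representative function of the logarithm.
\end{abstract}

\section{Introduction}

In what follows, $X$ is a reflexive real Banach space, $X^*$ is its dual, both norms are written $\|\cdot\|$, and $\RR_\infty:=\left]-\infty,+\infty\right]$.

The distance $f(x)-f(y)-\scal{x-y}{\nabla f(y)}$ attached to a differentiable convex function $f$ goes back to Bregman's 1967 paper \cite{Bre67}. It is the gap in the Fenchel--Young inequality at $(x,\nabla f(y))$. Burachik and Mart\'inez-Legaz \cite{BML18} extended it by using the gap $h(x,v)-\scal{x}{v}$ of any representative function $h$ of a maximally monotone operator $S$, with $v$ supplied by a second operator $T$. Burachik, Dao, and Lindstrom \cite{BDL} called the result the \emph{generalized Bregman distance (GBD)}. Their main result, \cite[Theorems~4.5 and 4.6]{BDL}, gives criteria for its left and right coercivity and supercoercivity. These criteria underlie their later study of envelopes and proximity operators \cite{BDL2}.

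The proof in \cite{BDL}, which is the only one we know of, starts from the quadratic estimate
\begin{equation}\label{e:quad}
h(x,v)-\scal{x}{v}\geq \frac14\inf_{(a,b)\in\G(S)}\left(\|x-a\|^2+\|v-b\|^2\right),
\end{equation}
quoted from \cite{BML18}; see also Voisei and Z\u{a}linescu \cite{VZ09}. It then selects nearest points in the graph $\G(S)$, and applies a two-part lemma on subsequences in four separate cases. Combettes and Mayrand \cite{CM26} obtain \eqref{e:quad} with the sharp constant $1/2$ from the solvability of a resolvent inclusion, and Yang \cite{Yang26} extends this to operators of type (NI) on arbitrary Banach spaces. Substituting these results for \eqref{e:quad} leaves the remaining steps unchanged.

We replace \eqref{e:quad} by a linear estimate in which the tolerance on $\|v-b\|$ is fixed in advance (Lemma~\ref{l:key}). That estimate is known. It is the Br{\o}ndsted--Rockafellar property \cite{BR65}, extended to maximally monotone operators on reflexive spaces by Torralba \cite{Tor96} and by Burachik and Svaiter \cite{BS99}; Marques Alves and Svaiter \cite{MAS08} prove a version for representative functions by Fenchel duality with squared norms. Since it carries the difficulty of the theorems, we prove it in full.

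The technique also has predecessors. Comparing a representative function with a concave minorant of the duality product is the method of Simons and Z\u{a}linescu \cite{SZ04} and of Borwein \cite{Bor06}. Closest to our choice of minorant is Voisei's proof of the sum theorem \cite{Voi19}, which uses the indicator and support functions of a bounded convex set. What we add is the observation that, for a dual ball centred at $v$, the separating hyperplane displays the linear estimate directly, and that this estimate makes the other steps of \cite{BDL} unnecessary.

\subsection{Outline and contributions}

Section~\ref{sec:prelim} contains the definitions and the Hahn--Banach separation theorem, which is the only result that our proofs quote. In Section~\ref{sec:log}, which is independent of the main argument, we shorten the proof of the one other theorem of \cite{BDL}, the computation of $\sigma_{\log}$.

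The main proof is in Section~\ref{sec:coercivity}. Theorems~\ref{t:left} and \ref{t:right} contain every assertion of \cite[Theorems~4.5 and 4.6]{BDL}, and Remark~\ref{r:compare} compares the statements. The proof needs no conjugate function, duality mapping, renorming, or surjectivity theorem, and it does not use the Fitzpatrick function. Section~\ref{sec:conclusion} has closing comments.

\section{Preliminaries on operators and distances}\label{sec:prelim}

For $f\colon X\to\RR_\infty$, we write $\epi f:=\{(x,t)\in X\times\RR: f(x)\leq t\}$. We call $f$ \emph{coercive} if $f(x)\to\infty$ as $\|x\|\to\infty$, and \emph{supercoercive} if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The second property implies the first.

An operator $S\colon X\To X^*$ has graph $\G(S):=\{(x,v):v\in Sx\}$ and domain $\dom S:=\{x:Sx\neq\varnothing\}$. It is \emph{maximally monotone} when, for all $(a,b)\in X\times X^*$,
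\begin{equation}\label{e:max}
(a,b)\in\G(S)\quad\iff\quad \scal{z-a}{w-b}\geq0\ \text{ for all }(z,w)\in\G(S).
\end{equation}

\begin{fact}[Separation; {\cite[Theorem~3.4(a)]{Rudin}}]\label{f:HB}
Let $U$ and $C$ be disjoint nonempty convex subsets of a real normed space, with $U$ open. Then there are a continuous linear functional $\Lambda$ and $c\in\RR$ such that $\Lambda<c$ on $U$ and $\Lambda\geq c$ on $C$.
\end{fact}

\subsection{Representative functions}

For a maximally monotone $S$, the family $\HH(S)$ of \emph{representative functions} consists of the convex lower semicontinuous functions $h\colon X\times X^*\to\RR_\infty$ such that
\begin{equation}\label{e:rep}
h(x,v)\geq\scal{x}{v}\ \text{ for all }(x,v),\quad\text{with equality exactly on }\G(S).
\end{equation}
As $X$ is reflexive and $h$ is convex, lower semicontinuity means the same for the norm topology and for the norm $\times$ weak$^*$ topology used in \cite{BDL}. The smallest member of $\HH(S)$ is the Fitzpatrick function \cite{Fit88}. The largest member is denoted by $\sigma_S$; it is the conjugate of the Fitzpatrick function with the variables exchanged \cite{BS02}.

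\subsection{Generalized Bregman distances}

Fix a maximally monotone $S\colon X\To X^*$, a function $h\in\HH(S)$, and an arbitrary operator $T\colon X\To X^*$. The two GBDs of \cite{BML18,BDL} are
\begin{equation}
\Dflat(x,y):=\inf_{v\in Ty}\big(h(x,v)-\scal{x}{v}\big)
\quad\text{and}\quad
\Dsharp(x,y):=\sup_{v\in Ty}\big(h(x,v)-\scal{x}{v}\big)
\end{equation}
for $(x,y)\in\dom S\times\dom T$. Both equal $+\infty$ elsewhere. Because $\Dsharp\geq\Dflat$, the growth properties proved below for $\Dflat$ pass to $\Dsharp$.

\section{How to compute the largest representative of the logarithm}\label{sec:log}

Here $X=\RR$ and $S=\log$, with domain $\left]0,\infty\right[$. We keep the idea from \cite{BDL} of using chords of the graph with one endpoint escaping to $(0,-\infty)$. The chords need not pass through the point of evaluation, so their endpoints can be written down at once.

\begin{theorem}[The function $\sigma_{\log}$; {\cite[Theorem~3.3]{BDL}}]
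For all $(x,v)\in\RR^2$,
\begin{equation}
\sigma_{\log}(x,v)=
\begin{cases}
x\log x&\text{if }x>0\text{ and }v\leq\log x,\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
Call the right-hand side $g(x,v)$. The function $g$ is convex and continuous on the closed convex set $C:=\{(x,v):e^v\leq x\}$ and is $+\infty$ off $C$. On $C$ we have $g(x,v)-xv=x(\log x-v)\geq0$, with equality exactly on $\G(\log)$. Hence $g\in\HH(\log)$.

Now take any $h\in\HH(\log)$ and $(x,v)\in C$, and put $d:=\log x-v\geq0$. For $0<t<1$, the point
\[
p_t:=(1-t)(x,\log x)+t\,(e^{-d/t},-d/t)
\]
is a convex combination of two points of $\G(\log)$. Therefore
\[
h(p_t)\leq(1-t)x\log x-de^{-d/t}\leq(1-t)x\log x.
\]
Since $p_t\to(x,v)$ as $t\downarrow0$, lower semicontinuity gives $h(x,v)\leq x\log x$. Thus $h\leq g$.
\end{proof}

\section{A separation argument for coercivity}\label{sec:coercivity}

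\subsection{A linear estimate}

\begin{lemma}[Br{\o}ndsted--Rockafellar property]\label{l:key}
Let $r>0$ and suppose that $h(x,v)<\infty$. Then there exists $(a,b)\in\G(S)$ with
\begin{equation}
\|b-v\|\leq r\quad\text{and}\quad r\|a-x\|\leq h(x,v)-\scal{x}{v}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $(x,v)=(0,0)$. Indeed, convexity, \eqref{e:max}, and \eqref{e:rep} are preserved when $\G(S)$ is replaced by $\G(S)-(x,v)$ and $h$ by
\[
(z,w)\mapsto h(x+z,v+w)-\scal{x}{v}-\scal{z}{v}-\scal{x}{w}.
\]

If $\|w\|<r$, then $h(z,w)\geq\scal{z}{w}\geq-r\|z\|$. So $\epi h$ is disjoint from the open convex set
\[
U:=\{(z,w,t)\in X\times X^*\times\RR:\ \|w\|<r,\ t<-r\|z\|\}.
\]
Take $\Lambda$ and $c$ from Fact~\ref{f:HB}. By reflexivity, $\Lambda(z,w,t)=\alpha t-\scal{z}{b}-\scal{a}{w}$ for some $(a,b,\alpha)\in X\times X^*\times\RR$. Comparing its values at $(0,0,-1)\in U$ and $(0,0,h(0,0))\in\epi h$ shows that $\alpha>0$, and we rescale so that $\alpha=1$. The affine function $\ell(z,w):=c+\scal{z}{b}+\scal{a}{w}$ then satisfies
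\begin{equation}\label{e:sandwich}
\ell\leq h\ \text{ everywhere},\qquad \ell(z,w)\geq-r\|z\|\ \text{ whenever }\|w\|<r.
\end{equation}
In the second inequality, taking $w=0$ and scaling $z$ gives $\|b\|\leq r$, while taking $z=0$ gives $r\|a\|\leq c$. The first inequality gives $c\leq h(0,0)$. These are the required bounds.

Finally, for every $(z,w)\in\G(S)$ we have $\scal{z}{w}=h(z,w)\geq\ell(z,w)$, and so
\[
\scal{z-a}{w-b}\geq c+\scal{a}{b}\geq r\|a\|-\|a\|\|b\|\geq0.
\]
By \eqref{e:max}, $(a,b)\in\G(S)$.
\end{proof}

\subsection{Left and right supercoercivity}

For $r>0$ and $y\in X$, put
\begin{equation}
\rho_r(y):=\sup\big\{\|a-y\|:\ (a,b)\in\G(S),\ v\in Ty,\ \|b-v\|\leq r\big\},
\end{equation}
with $\sup\varnothing:=0$. Whenever $\rho_r(y)<\infty$, we have
\begin{equation}\label{e:main}
\forall x\in X,\quad \Dflat(x,y)\geq r\big(\|x-y\|-\rho_r(y)\big).
\end{equation}
To see this, it suffices to consider $v\in Ty$ with $h(x,v)<\infty$. The point $(a,b)$ of Lemma~\ref{l:key} satisfies $\|a-y\|\leq\rho_r(y)$, so $h(x,v)-\scal{x}{v}\geq r\|x-a\|\geq r(\|x-y\|-\rho_r(y))$.

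\begin{theorem}[Left supercoercivity of $\Dflat$]\label{t:left}
Fix $y\in\dom T$. Each of the following conditions makes $\Dflat(\cdot,y)$ supercoercive, and in particular coercive:
\begin{enumerate}
\item $\dom S$ is bounded.
\item $Ty$ is bounded, and $\|b_n\|\to\infty$ whenever $(a_n,b_n)\in\G(S)$ and $\|a_n\|\to\infty$.
\item $Ty$ is bounded, and $\|b_n\|^2/\|a_n\|\to\infty$ whenever $(a_n,b_n)\in\G(S)$ and $\|a_n\|\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (i), the function equals $+\infty$ outside a bounded set. Since (iii) implies (ii), assume (ii) and let $r>0$. If $\rho_r(y)$ were infinite, there would be $(a_n,b_n)\in\G(S)$ with $\|a_n\|\to\infty$ and with $b_n$ within distance $r$ of the bounded set $Ty$, contrary to (ii). Hence \eqref{e:main} applies and gives $\liminf_{\|x\|\to\infty}\Dflat(x,y)/\|x\|\geq r$. As $r$ is arbitrary, the result follows.
\end{proof}

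\begin{theorem}[Right supercoercivity of $\Dflat$]\label{t:right}
Fix $x\in\dom S$. Each of the following conditions makes $\Dflat(x,\cdot)$ supercoercive, and in particular coercive:
\begin{enumerate}
\item $\dom T$ is bounded.
\item $\|v_n-b_n\|\to\infty$ whenever $(a_n,b_n)\in\G(S)$, $(y_n,v_n)\in\G(T)$, and $\|y_n-a_n\|\to\infty$.
\item $\|v_n-b_n\|^2/\|y_n-a_n\|\to\infty$ whenever $(a_n,b_n)\in\G(S)$, $(y_n,v_n)\in\G(T)$, and $\|y_n-a_n\|\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
As before, (i) is immediate and (iii) implies (ii). Assume (ii) and let $r>0$. If $\sup_y\rho_r(y)$ were infinite, there would be $(a_n,b_n)\in\G(S)$ and $(y_n,v_n)\in\G(T)$ with $\|y_n-a_n\|\to\infty$ and $\|v_n-b_n\|\leq r$, contrary to (ii). Hence \eqref{e:main} gives $\liminf_{\|y\|\to\infty}\Dflat(x,y)/\|y\|\geq r$, and $r$ is arbitrary.
\end{proof}

\begin{remark}[Comparison of the statements]\label{r:compare}
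Items (i)--(iii) correspond to those of \cite[Theorems~4.5 and 4.6]{BDL}, and the items (i) are unchanged. For (ii) and (iii), that paper requires $Ty$ to be norm compact in the left case, and all images of $T$ to be norm compact in the right case. Under (ii) it concludes only coercivity. Both of its theorems are therefore contained in those above. We have kept the redundant items (iii) to make this correspondence visible.
\end{remark}

\begin{remark}[Why the proof becomes shorter]
Suppose that $\varepsilon:=h(x,v)-\scal{x}{v}$ is positive and finite. Lemma~\ref{l:key} with $r=\sqrt\varepsilon$ yields $\|x-a\|^2+\|v-b\|^2\leq2\varepsilon$, which is \eqref{e:quad} with the constant $1/2$. The quadratic estimate thus corresponds to one particular choice of $r$. When $\varepsilon$ has order $\|x\|$, that choice lets $\|v-b\|$ grow like $\|x\|^{1/2}$. The growth conditions (iii) and the second part of \cite[Lemma~4.3]{BDL} serve to control this growth. With $r$ fixed, it does not occur.
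\end{remark}

\begin{example}[Entropy and powers]
Let $X=\RR$, and let $T=S$ be either $\log$ or the derivative of $|\cdot|^p$ with $p>1$. Condition (ii) of Theorem~\ref{t:left} holds, so the GBD is left supercoercive for every $h\in\HH(S)$. Condition (iii) fails for the logarithm and for $p\leq3/2$, so these cases lie outside the supercoercivity criterion of \cite{BDL}.
\end{example}

\section{Conclusion}\label{sec:conclusion}

In Section~\ref{sec:log}, one explicit family of chords determined $\sigma_{\log}$. In Section~\ref{sec:coercivity}, the slope of one separating hyperplane supplied a point of $\G(S)$ together with the bounds needed for \eqref{e:main}. Finiteness of $\rho_r(y)$ for every $r$ then gave left supercoercivity, and boundedness of each $\rho_r$ gave right supercoercivity.

\subsubsection*{Future work}

Reflexivity enters the proof only to place the coefficient $a$ in $X$ rather than in $X^{**}$. The Br{\o}ndsted--Rockafellar property can fail without it \cite{Sim99}, although it survives in a strict form for the operators studied in \cite{MAS08}. We have not determined whether Theorems~\ref{t:left} and \ref{t:right} hold for all maximally monotone operators on nonreflexive spaces.

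\end{document}
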